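# UNIFORM FINITE TERMINATION OF GENERALIZED GRADIENT METHODS ABOVE A SHARP RELAXATION THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Butnariu proved that his generalized gradient method converges for feasibility problems in $\mathbb R^n$ with a convex envelope, bounded generalized gradients and a solution set with nonempty interior. We show that the method stops at an exact solution if its effective relaxations lie in $[\theta,2]$, where $\theta$ exceeds an explicit threshold. The threshold is smaller than 2 and cannot be lowered. It depends only on the ratio $\kappa$ between the initial distance to the center of a ball of solutions and the radius of that ball. The number of steps is at most $K(\kappa,\theta)^n$, and exponential growth in $n$ does occur.

For the version of the method that projects exactly onto one of $m$ closed convex sets at each step, we prove a bound on the number of moves that depends only on $m$, $\kappa$ and $\theta$. It holds above the same threshold, in every Hilbert space and for every order of the sets. For reflections and fixed $m\ge3$, the worst case is $\exp(\kappa^{\Theta(1)})$.

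## 1. Introduction

Let $X$ be a real Hilbert space and let $I$ be a set of $m$ indices. We consider the problem of finding $x\in X$ such that

$$f_i(x)\le 0,\qquad (i\in I),\tag{1}$$

where the $f_i$ are locally Lipschitz and the *envelope* $f=\max_i f_i$ is convex. The solution set is denoted by $C$. Taking for $f_i$ the distance to a closed convex set $Q_i$ gives the problem of finding a point of $Q=\bigcap_iQ_i$.

Butnariu [5] studied (1) by means of the *generalized gradient method* (GGM), which is recalled in Section 2. His main convergence result, [5, Theorem 3], assumes that $X=\mathbb R^n$, that $\operatorname{Int}C\ne\emptyset$, and that the generalized gradients of the $f_i$ are bounded by $M$. It states that properly generated sequences converge to a solution when their relaxation parameters satisfy

$$f^+(x^k)\le\lambda_kM^2\le 2f^+(x^k),\qquad f^+=\max\{f,0\}.\tag{2}$$

Here we show that for large relaxations the interior point gives an exact solution, after a number of steps that can be bounded in advance. Suppose that

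$$B(z,r)\subseteq C,\qquad \|x^0-z\|\le\kappa r,\qquad r>0,\quad \kappa\ge\sqrt2,\tag{3}$$

where $B(z,r)$ is a closed ball. Such data exist whenever $\operatorname{Int}C\neq\emptyset$. Define

$$\theta^*(\kappa)=\frac{2}{1+\sin 2\alpha},\qquad \alpha=\arcsin\frac1\kappa ,\tag{4}$$

so that $1\le\theta^*(\kappa)<2$. The *effective relaxation* $\theta_k$ of a step equals 1 for a projection onto the linearized constraint and 2 for a reflection in it. Assume that $\theta^*(\kappa)<\theta\le\theta_k\le2$ at every infeasible iterate.

In Section 4 we prove that, under the hypotheses of [5, Theorem 3], the sequence then reaches $C$ within $K(\kappa,\theta)^n$ steps (Theorem 1). The bound does not involve $M$, the number of constraints or their shape.

In Section 5 we treat exact projections onto one set $Q_i$ at a time. In this case the dimension drops out. In any Hilbert space, and for any order of the sets, the sequence moves at most $N(m,\kappa,\theta)$ times (Theorem 2). For reflections we obtain $N\le\exp\bigl(c(m\kappa^6+m^2\kappa^2)\bigr)$.

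Both proofs use the estimates of Section 3. Section 6 shows that the threshold cannot be lowered, that the exponential dependence on $n$ in Theorem 1 is necessary, and that three sets can force exponentially many reflections in terms of $\kappa$.

The study of termination goes back to Motzkin and Schoenberg [14]. They proved that the reflection method terminates for full-dimensional polyhedra in $\mathbb R^n$, and also treated nearest-point reflection in a single convex body. For polyhedra, Goffin [8] extended termination to an interval of relaxations determined by the angles of the tangent cones. The expression (4) is his threshold for that case. These two papers are the closest predecessors of ours. The polyhedral arguments use the fact that a polyhedron coincides with a cone near each of its points. General convex sets lack this property. Even for polyhedra, the size of the conical neighborhood is not controlled by $n$, $m$ and $\kappa$.

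For nonlinear constraints, convergence of relaxed projections and subgradient projections is classical [2], [9], [15], as is the linear case [1]. Butnariu, Censor, Gurfil and Hadar [6] replaced the global bound $M$ in Butnariu's theorem by a local one, and allowed strict convexity in place of the interior point. Their conclusion is again convergence. Finite termination has been obtained by changing the method, for example by tightening the constraints or lengthening the steps by prescribed amounts. See De Pierro and Iusem [7], Bauschke, Wang, Wang and Xu [3], and Kolobov, Reich and Zalas [10], [11]. Our results concern the method without such changes. To our knowledge, the uniform bounds in Theorems 1 and 2 are new, and so is termination itself for general convex sets in infinite dimensions.

## 2. The Generalized Gradient Method And Its Effective Relaxations

Starting from $x^0\in X$, the GGM computes

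$$x^{k+1}=x^k-\lambda_k\nu^k,\qquad \nu^k=\sum_{i\in I}w_k(i)\,\xi_i^k,\qquad \xi^k_i\in\partial f_i(x^k).\tag{5}$$

Here $\partial$ is Clarke's generalized gradient, and the weights $w_k(i)\ge0$ sum to 1. We call the sequence *properly generated* if $w_k(i)=0$ whenever $f_i(x^k)<f(x^k)$, and

$$\nu^k\in\partial f(x^k).\tag{6}$$

The proof in [5] also relies on (6). This inclusion follows from the condition on the weights if the $f_i$ are Clarke regular, for instance convex or continuously differentiable. We make it explicit because convexity of $f$ alone does not imply it: consider $f_1(x)=|x|-1$ and $f_2(x)=f_1(x)-2|x-2|$ at $x=2$.

Suppose that $C\ne\emptyset$ and $x^k\notin C$. By (6), $\nu^k\ne0$ and the half-space

$$H_k=\{y: f(x^k)+\langle\nu^k,y-x^k\rangle\le0\}\tag{7}$$

contains $C$. If $p^k$ is the projection of $x^k$ onto $H_k$, then (5) reads

$$x^{k+1}=x^k+\theta_k(p^k-x^k),\tag{8}$$

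where $\theta_k=\lambda_k\|\nu^k\|^2/f(x^k)$. This number is the *effective relaxation*.

We replace (2) by the requirement that, for some constants $M>0$ and $b\ge1$,

$$f^+(x^k)\le\lambda_kM^2\le b\,f^+(x^k),\qquad \lambda_k\|\nu^k\|^2\le2f^+(x^k).\tag{9}$$

In (9), $M$ need not bound the generalized gradients. If it does, then (2) implies (9) with $b=2$. A sequence satisfying (9) stays fixed once it enters $C$.

It is convenient to study (8) on its own. A *chain* with $N$ steps consists of points $x^0,\dots,x^N$ and closed half-spaces $H_k\not\ni x^k$, $(0\le k<N)$, such that (8) holds with $p^k$ the projection of $x^k$ onto $H_k$ and $0<\theta_k\le2$. It is a *$\kappa$-chain* if all the $H_k$ contain one ball $B(z,r)$ with $\|x^0-z\|\le\kappa r$. It is a *$(\kappa,\theta)$-chain* if, moreover, $\theta_k\ge\theta$ for all $k$. We write

$$u^k=x^k-x^{k+1},\qquad \ell_k=\sum_{j=k}^{N-1}\|u^j\|.$$

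Thus $p^k=x^k-u^k/\theta_k$ and $H_k=\{y:\langle u^k,y-p^k\rangle\le0\}$.

## 3. The Behavior Of Chains In A Hilbert Space

The first lemma combines two standard arguments: Raik's length estimate for Fejér monotone sequences (see [3]) and the interior-point error bound of [9].

**LEMMA 1:** *In a $\kappa$-chain, $\|x^k-z\|$ is nonincreasing, so any run of consecutive steps is again a $\kappa$-chain. Moreover,*

$$\ell_0\le\frac{\kappa^2r}2,\qquad \ell_k\le2\kappa^2\max_{k\le j<N}d(x^k,H_j),\quad(k<N).\tag{10}$$

*Proof:* If $B(y,D)\subseteq H_j$, then

$$\|x^j-y\|^2-\|x^{j+1}-y\|^2=2\langle u^j,p^j-y\rangle+\Bigl(\frac2{\theta_j}-1\Bigr)\|u^j\|^2\ge2D\|u^j\|.\tag{11}$$

Applying this to $B(z,r)$ gives the monotonicity and the first estimate.

Let $D>0$ be the maximum in (10). If $2D\ge r$, the second estimate follows from the first. Otherwise put $t=2D/r$ and $y=(1-t)x^k+tz$. For $j\ge k$, the signed distance to $H_j$ is an affine function whose value at $y$ is at most $(1-t)D-tr\le-D$. Hence $B(y,D)\subseteq H_j$. Since $\|x^k-y\|\le2\kappa D$, summing (11) gives $2D\ell_k\le4\kappa^2D^2$. ∎

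The next lemma is a quantitative substitute for the polyhedral arguments of [8] and [14]. It says that a path with large relaxations, whose steps lie in a fixed cone, can reach the origin only if some of its cutting hyperplanes stay away from the origin.

**LEMMA 2:** *Let $1<\theta\le2$, define $\beta\in[0,\pi/4)$ by $\sin2\beta=2/\theta-1$, and let $\sin\beta<s\le1/\sqrt2$. There is $\eta=\eta(s,\theta)\in(0,1/2]$, with $\eta(s,2)=1/2$, having the following property. Let $v_0,\dots,v_J\in X$ with $v_J=0$, and put $u_j=v_j-v_{j+1}$. Suppose that $\|e\|\le1$, and that $\langle u_j,e\rangle\ge s\|u_j\|$ and $\tau_j\le1/\theta$ for all $j<J$. Then*

$$\sum_{j<J}\langle u_j,v_j-\tau_ju_j\rangle^+\ge\eta\|v_0\|^2.\tag{12}$$

*Proof:* Put $\sigma=\sin2\beta$. We have

$$2\langle u_j,v_j-\tau_ju_j\rangle\ge D_j:=\|v_j\|^2-\|v_{j+1}\|^2-\sigma\|u_j\|^2 .$$

If $\theta=2$, then $\sigma=0$ and the sum of the $D_j$ telescopes. Otherwise choose $\gamma$ with $\beta<\gamma<\arcsin s$, and set

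$$\delta=\Bigl(1-\frac{\sigma}{\sin2\gamma}\Bigr)\sin\gamma,\qquad c=s-\sin\gamma,\qquad A=\frac{2}{c\,(1-\sin2\gamma)} .$$

Define $\Phi(0)=0$ and

$$\Phi(v)=\|v\|^2\exp\bigl(-A\langle v,e\rangle/\|v\|\bigr),\qquad (v\neq0).$$

All the $v_j$ lie in the half-space $\langle v,e\rangle\ge0$, on which $\|\nabla\Phi(v)\|\le(2+A)\|v\|$.

**Claim.** *For each $j$, $\ \Phi(v_j)-\Phi(v_{j+1})\le(2+A)D_j^+/\delta$.*

Write $v,v',u,D$ for $v_j,v_{j+1},u_j,D_j$, and let $a=\|v\|$, $a'=\|v'\|$. We may assume $u\neq0$. Then $\langle v,e\rangle>0$, so $a>0$. If $D\ge\delta\|u\|(a+a')$, the claim follows from the bound on $\nabla\Phi$.

Suppose that $D<\delta\|u\|(a+a')$. We show that $\Phi(v)\le\Phi(v')$. Put

$$t=\frac{\|u\|}{a+a'}\in(0,1],\qquad y=\frac{a-a'}{\|u\|}.$$

The assumption says that $y<\sigma t+\delta$. The right side is a convex combination of $t\sin2\gamma$ and $\sin\gamma$. Therefore

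$$y\le\max\{t\sin2\gamma,\ \sin\gamma\}\le\sin2\gamma<1.\tag{13}$$

In particular $a'>0$, since $a'=0$ would give $y=1$. The vectors $\omega^\pm=v/a\pm v'/a'$ are orthogonal, and

$$\|\omega^+\|^2+\|\omega^-\|^2=4,\qquad \frac{u}{\|u\|}=\frac{\omega^-}{2t}+\frac{y\,\omega^+}{2}.\tag{14}$$

We next verify that

$$\tfrac12\,y\,\langle\omega^+,e\rangle\le\sin\gamma.\tag{15}$$

Since $0\le\langle\omega^+,e\rangle\le2$, this is clear if $y\le\sin\gamma$. Otherwise (13) gives $0<y\le t\sin2\gamma$. Taking squared norms in (14) and solving for $\|\omega^+\|^2$, we find

$$\frac{y^2\|\omega^+\|^2}4=\frac{y^2(1-t^2)}{1-y^2t^2}\le\frac{t^2(1-t^2)\sin^22\gamma}{1-t^4\sin^22\gamma}\le\sin^2\gamma .$$

The last inequality follows from the identity

$$\sin^2\gamma\,(1-t^4\sin^22\gamma)-t^2(1-t^2)\sin^22\gamma=\sin^2\gamma\,(1-2t^2\cos^2\gamma)^2 .$$

This proves (15).

Now (14), (15) and the hypothesis on $u$ give $\langle\omega^-,e\rangle\ge2ct$. By (13),

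$$\log\frac a{a'}\le\frac{a-a'}{a'}=\frac{2yt}{1-yt}\le\frac{2t}{1-\sin2\gamma}=Act .$$

Hence $\log\Phi(v)-\log\Phi(v')=2\log(a/a')-A\langle\omega^-,e\rangle\le0$, and the claim holds.

Summing the claim over $j$ and using $\Phi(v_0)\ge \exp(-A)\|v_0\|^2$, we obtain (12) with $\eta=\delta \exp(-A)/(4+2A)$. ∎

For $\kappa\ge\sqrt2$, the condition $\theta^*(\kappa)<\theta\le2$ implies $\sin\beta<1/\kappa$. For such $\kappa$ and $\theta$ we fix the positive constants

$$s=\tfrac12\bigl(\sin\beta+1/\kappa\bigr),\qquad \zeta=1-\kappa s,\qquad \varepsilon=\eta(s,\theta)\,s^2.\tag{16}$$

When $\theta=2$, they are $s=1/(2\kappa)$, $\zeta=1/2$ and $\varepsilon=1/(8\kappa^2)$.

We shall compare tails of a chain whose lengths are very different. The following lemma selects them.

**LEMMA 3:** *Consider a $(\kappa,\theta)$-chain with $\theta>\theta^*(\kappa)$, translated so that $x^N=0$. Suppose that, for some positive integer $T$,*

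$$\ell_{k+T}\le\ell_k/2\quad\text{whenever } k+T\le N.\tag{17}$$

*Given $\rho\in(0,1)$, put $h=\lceil\log_2\max\{\kappa^2/\zeta,1/\rho\}\rceil$. Call an index marked if it is a positive multiple of $hT$ smaller than $N$. Then $\ell_{k'}\le\rho\ell_k$ for marked $k<k'$. Moreover, there is a vector $e$ with $\|e\|\le1$ such that, for every marked $k$ and $k\le j<N$,*

$$\|x^j\|\le\ell_k,\qquad\|p^j\|\le\ell_k,\qquad\langle u^j,e\rangle\ge s\|u^j\|.\tag{18}$$

*Proof:* The first assertion follows from (17). The two norm bounds hold because $x^N=0$ and $p^j\in[x^j,x^{j+1}]$.

Put $e=-z/(\kappa r)$. By Lemma 1, $\|e\|\le1$. By (10) and (17), $\ell_k\le\zeta r$ for marked $k$. Since $B(z,r)\subseteq H_j$, we have $\langle u^j,p^j-z\rangle\ge r\|u^j\|$. Therefore

$$\langle u^j,e\rangle\ge\frac{r-\ell_k}{\kappa r}\|u^j\|\ge s\|u^j\|.\qquad∎$$

If there are fewer than $B$ marked indices, then $N\le BhT$. Our task is therefore to bound their number.

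## 4. A Termination Theorem For GGM Generated Algorithms In $\mathbb R^n$

Part (i) of the following theorem is a routine consequence of Lemma 1. We include it so that the statement contains the conclusion of [5, Theorem 3]. The new assertion is part (ii).

**THEOREM 1:** *Suppose that the envelope $f$ is convex and that (3) holds. Let $(x^k)$ be a properly generated GGM sequence satisfying (9).*

*(i) The sequence converges in norm to a solution of (1).*

*(ii) Let $X=\mathbb R^n$ and $\theta^*(\kappa)<\theta\le2$. There is a number $K=K(\kappa,\theta,b)$ such that at most $K^n$ consecutive indices $k$ satisfy both $x^k\notin C$ and $\theta_k\ge\theta$. In particular, if $\theta_k\ge\theta$ whenever $x^k\notin C$, the sequence reaches $C$ in at most $K^n$ steps. For $\theta=2$, the number $K$ is bounded by a polynomial in $\kappa$ and $b$.*

*Proof:* (i) We may assume that no iterate lies in $C$. Every initial part of the sequence is then a $\kappa$-chain with the half-spaces (7). By Lemma 1, $\sum\|u^k\|<\infty$, so the sequence converges. Also,

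$$f(x^k)\le\langle\nu^k,x^k-z\rangle\le\kappa r\|\nu^k\|.$$

Together with (9), this gives $\|u^k\|\ge f(x^k)^2/(M^2\kappa r)$. Hence $f(x^k)\to0$ and the limit lies in $C$.

(ii) Take $N\geq1$ consecutive indices of the stated kind and renumber them $0,\dots,N-1$. They form a $(\kappa,\theta)$-chain, which we translate so that $x^N=0$. Put $L=\sqrt2M$ and $\mu=1/\sqrt{2b}$. Since $\|\nu^k\|^2=\theta_kf(x^k)/\lambda_k$ and $1\le\theta_k\le2$, condition (9) gives

$$\mu L\le\|\nu^k\|\le L,\qquad(k<N).$$

By the subgradient inequality, for all $j,k<N$,

$$d(x^k,H_j)\le\frac{f(x^k)}{\|\nu^j\|}\le\frac{f(x^k)}{\mu\|\nu^k\|}\le\frac{\|u^k\|}\mu .$$

Lemma 1 now yields $\ell_{k+1}\le(1-\mu/(2\kappa^2))\ell_k$. Thus (17) holds with $T=\lceil2\kappa^2/\mu\rceil$. We apply Lemma 3 with $\rho=\mu\varepsilon/2$.

**Claim 1.** *For every marked $k$ there is an index $j=j(k)$, with $k\le j<N$, such that*

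$$\langle\nu^j,x^j\rangle\ge f(x^j)+\mu L\varepsilon\ell_k.\tag{19}$$

By (18), $\|x^k\|\ge\langle x^k,e\rangle\ge s\ell_k$. Lemma 2, applied to $x^k,\dots,x^N$ with $\tau_j=1/\theta_j$, gives

$$\sum_{j\ge k}\langle u^j,p^j\rangle^+\ge\varepsilon\ell_k^2=\varepsilon\ell_k\sum_{j\ge k}\|u^j\| .$$

Hence $\langle u^j,p^j\rangle\ge\varepsilon\ell_k\|u^j\|$ for some $j$. The vector $u^j$ is a positive multiple of $\nu^j$, and $\langle\nu^j,x^j-p^j\rangle=f(x^j)$. This proves (19).

**Claim 2.** *If $k<k'$ are marked, then $\|\nu^{j(k)}-\nu^{j(k')}\|\ge\mu L\varepsilon/2$.*

Write $j=j(k)$ and $j'=j(k')$. Since $f(x^{j'})>0$, the subgradient inequality and Lemma 3 give

$$\langle\nu^{j'},x^j\rangle\le f(x^j)+\langle\nu^{j'},x^{j'}\rangle\le f(x^j)+L\ell_{k'}\le f(x^j)+\tfrac12\mu L\varepsilon\ell_k .$$

Subtracting this from (19) and using $\|x^j\|\le\ell_k$ proves the claim.

By comparison of volumes, a ball of radius $L$ in $\mathbb R^n$ contains at most $(1+4/(\mu\varepsilon))^n$ points at mutual distances at least $\mu L\varepsilon/2$. This bounds the number of marked indices. Consequently

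$$N\le2hT\Bigl(1+\frac4{\mu\varepsilon}\Bigr)^n,$$

and we may take $K=2hT(1+4/(\mu\varepsilon))$. The assertion for $\theta=2$ follows from the values given after (16). ∎

Under (2), the effective relaxations are large only when the subgradients used have norm comparable to $M$. The wider condition (9) allows one to prescribe them.

**COROLLARY 1:** *Let $X=\mathbb R^n$, let $f$ be convex, and suppose that (3) holds with $f(z)<0$. Let a properly generated sequence use*

$$\lambda_k=\theta_k\frac{f(x^k)}{\|\nu^k\|^2},\qquad \theta^*(\kappa)<\theta\le\theta_k\le2,$$

*as long as $x^k\notin C$. Then it reaches $C$ in finitely many steps. In particular, if $\inf f<0$, the choice $\theta_k\equiv2$ terminates from every initial point.*

*Proof:* By Lemma 1 the iterates stay in $B(z,\kappa r)$. Let $M$ bound $\partial f$ on this ball. At infeasible iterates, $\|\nu^k\|\ge|f(z)|/(\kappa r)$. Thus (9) holds with $b=2(M\kappa r/f(z))^2$, and Theorem 1 applies. ∎

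For linear inequalities, the same proof gives a polynomial bound for the method of [14].

**COROLLARY 2:** *Let $C$ be an intersection of $m$ closed half-spaces of a Hilbert space, and suppose that (3) holds. Repeated reflection in a farthest half-space reaches $C$ in $O(m\kappa^2\log\kappa)$ steps, with an absolute implied constant.*

*Proof:* Describe the half-spaces by affine $f_i$ with unit gradients, so that (9) holds with $M=1$ and $b=2$. The dimension was not used in Claims 1 and 2. Since $\nu^k$ takes at most $m$ values, Claim 2 allows at most $m$ marked indices. Hence $N\le(m+1)hT$, where $h=O(\log\kappa)$ and $T=O(\kappa^2)$. ∎

## 5. A Termination Theorem For Projection Algorithms In A Hilbert Space

Now let $f_i=d(\cdot,Q_i)$, where the $Q_i$ are closed and convex, so that $C=Q$. If each step uses a single index $i(k)$, the method takes the form

$$x^{k+1}=x^k+\theta_k\bigl(P_{Q_{i(k)}}(x^k)-x^k\bigr).\tag{20}$$

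The order is *proper* if $Q_{i(k)}$ is always a set farthest from $x^k$. For proper orders in $\mathbb R^n$, with $1\le\theta_k\le2$ and $\operatorname{Int}Q\ne\emptyset$, convergence is [5, Corollary 4].

The packing argument of Section 4 is unavailable in infinite dimensions. Instead we average rescaled tails of the chain and apply Lemma 2 to the average. For this we need a standard martingale estimate.

**LEMMA 4:** *Let $V_1,\dots,V_{2^E}$ be vectors in a Hilbert space, with $E\geq1$ and $\|V_a\|^2\le J$. There are two adjacent disjoint blocks of consecutive indices whose arithmetic means differ in norm by at most $2\sqrt{J/E}$.*

*Proof:* For $0\le d\le E$, divide the indices into $2^d$ equal consecutive blocks. Let $S_d$ be the average of the squared norms of the block means. Since $0\le S_d\le J$, we have $S_{d+1}-S_d\le J/E$ for some $d<E$. By the parallelogram law, $S_{d+1}-S_d$ is the average, over the blocks of level $d$, of one quarter of the squared distance between the means of their two halves. ∎

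**THEOREM 2:** *Let $m\ge1$, $\kappa\ge\sqrt2$ and $\theta^*(\kappa)<\theta\le2$. There is an integer $N(m,\kappa,\theta)$ with the following property. Let $Q_i$, $(i\in I)$, be $m$ closed convex subsets of a Hilbert space, and suppose that (3) holds with $C=Q$. Then every sequence (20), with arbitrary indices $i(k)$ and with $\theta_k\in[\theta,2]$, satisfies $x^{k+1}\ne x^k$ for at most $N(m,\kappa,\theta)$ values of $k$. For reflections one may take*

$$N(m,\kappa,2)\le\exp\bigl(c\,(m\kappa^6+m^2\kappa^2)\bigr),\tag{21}$$

*where $c$ is an absolute constant.*

*Consequently, a proper order reaches $Q$ within $N(m,\kappa,\theta)$ steps, and any order that uses each index infinitely often reaches $Q$ in finitely many steps.*

*Proof:* Delete the steps that do not move, and consider the first $N$ remaining ones. Put $p^k=P_{Q_{i(k)}}(x^k)$. The half-space $H_k=\{y:\langle x^k-p^k,y-p^k\rangle\le0\}$ contains $Q_{i(k)}$. We thus have a $(\kappa,\theta)$-chain such that

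$$p^j\in H_{j'}\quad\text{whenever } i(j)=i(j').\tag{22}$$

Translate it so that $x^N=0$. We construct a bound $N_m$ by induction on $m$, starting from $N_0=0$. A similar induction on the number of walls is used for billiard collisions in [4].

Put $W=N_{m-1}+1$. By Lemma 1 and the induction hypothesis, any $W$ consecutive steps use all $m$ sets. Let $k+W\le N$. For each $j$ there is then an $l\in[k,k+W)$ with $p^l\in H_j$, and so

$$d(x^k,H_j)\le\|x^k-p^l\|\le\ell_k-\ell_{k+W}.$$

Lemma 1 gives $\ell_{k+W}\le(1-1/(2\kappa^2))\ell_k$. Hence (17) holds with $T=W\lceil2\kappa^2\rceil$. Set

$$G=\lceil5/\varepsilon\rceil,\qquad J=2G,\qquad E=JG^2,$$

and apply Lemma 3 with $\rho=1/G$.

We associate a polygon with each marked index $k$. Divide the steps $k,\dots,N-1$ into consecutive groups. Each group begins at the first unassigned step, and is the longest run that either consists of one step or has total length at most $\ell_k/G$. Two neighboring groups together have length greater than $\ell_k/G$, so there are fewer than $J$ groups. Append empty groups to obtain exactly $J$ groups, numbered $g=0,\dots,J-1$. Define the following data.

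* $v_g$ is the initial point of group $g$, divided by $\ell_k$. For empty groups, and for $g=J$, put $v_g=0$.
* $L_g$ is the total length of group $g$, divided by $\ell_k$.
* $I_g\subseteq I$ is the set of indices used in group $g$.
* $\tau_g=\lfloor G/\theta_j\rfloor/G$ if the group consists of the single step $j$, and $\tau_g=0$ otherwise.
* $q_g=(1-\tau_g)v_g+\tau_gv_{g+1}$.

Then $\tau_g\le1/\theta$ and $\|v_g\|\le1$. By (18),

$$\sum_gL_g=1,\qquad\|v_g-v_{g+1}\|\le L_g,\qquad\langle v_g-v_{g+1},e\rangle\ge sL_g.\tag{23}$$

For every step $j$ of group $g$ we also have

$$\|q_g-p^j/\ell_k\|\le1/G.\tag{24}$$

For a group with one step this follows from $|\tau_g-1/\theta_j|\le1/G$. For a group with several steps it follows from $L_g\le1/G$.

Call the list $(I_g,\tau_g)_{g<J}$ the *type* of $k$. Since $\tau_g\in\{0,1/G,\dots,(G-1)/G\}$, there are at most $(2^mG)^J$ types.

**Claim 1.** *Let $k<k'$ be marked indices of the same type, and let primes denote the data of $k'$. Then, for every $g<J$,*

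$$\langle v'_g-v'_{g+1},\,q_g\rangle\le2L'_g/G.\tag{25}$$

Let $j'$ be a step in group $g$ of $k'$. Since the types agree, group $g$ of $k$ contains a step $j$ with $i(j)=i(j')$. By (22) and Lemma 3,

$$\langle u^{j'},p^j\rangle\le\langle u^{j'},p^{j'}\rangle\le\ell_{k'}\|u^{j'}\|\le\ell_k\|u^{j'}\|/G .$$

With (24), this gives $\langle u^{j'},q_g\rangle\le2\|u^{j'}\|/G$. Summing over $j'$ and dividing by $\ell_{k'}$ proves (25).

**Claim 2.** *Fewer than $2^E$ marked indices have any given type.*

Suppose that $2^E$ marked indices have the same type, and list them in increasing order. Apply Lemma 4 to their vectors $(v_0,\dots,v_{J-1})\in X^J$. We obtain two blocks. Let bars denote means over the earlier block, and primed bars means over the later block. Then

$$\|\bar v_g-\bar v'_g\|\le2\sqrt{J/E}=2/G\qquad\text{for all } g.$$

The numbers $\tau_g$ are common to all these indices. Hence $\|\bar q_g-\bar q'_g\|\le2/G$, and $\bar q'_g=\bar v'_g-\tau_g\bar u'_g$, where $\bar u'_g=\bar v'_g-\bar v'_{g+1}$.

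Average (25) over all pairs with $k$ in the earlier block and $k'$ in the later block. This gives $\langle\bar u'_g,\bar q_g\rangle\le2\bar L'_g/G$. The relations (23) are preserved by averaging. In particular $\|\bar u'_g\|\le\bar L'_g$, so

$$\sum_g\langle\bar u'_g,\bar q'_g\rangle^+\le\sum_g\frac{4\bar L'_g}G=\frac4G<\varepsilon .$$

On the other hand, (23) gives $\langle\bar u'_g,e\rangle\ge s\|\bar u'_g\|$ and $\|\bar v'_0\|\ge\langle\bar v'_0,e\rangle\ge s$. By Lemma 2, the same sum is at least $\eta s^2=\varepsilon$. This contradiction proves the claim.

There are therefore fewer than $B_m=2^{2G^3}(2^mG)^{2G}$ marked indices, and

$$N\le N_m:=(N_{m-1}+1)\,\lceil2\kappa^2\rceil\,h\,B_m .$$

The numbers $G$ and $h$ depend only on $\kappa$ and $\theta$, so the induction is complete. The recursion gives

$$\log(N_m+1)=O\bigl(mG^3+m^2G+m\log(\kappa h)\bigr).$$

For $\theta=2$ we have $G=\lceil40\kappa^2\rceil$ and $h=O(\log\kappa)$, which proves (21).

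Finally, a proper order moves at every point outside $Q$. For any order, the eventual constant value of the sequence lies in every set that is used infinitely often. ∎

Since the theorem can be applied from any iterate onward, only the shape of $Q$ near the limit matters for termination. For many sets this covers all relaxations in the range $[1,2]$ of [5] that stay away from 1.

**COROLLARY 3:** *Suppose that $\operatorname{Int}Q\ne\emptyset$ and that*

$$\inf\{\|x-z\|/r:\ r>0,\ B(z,r)\subseteq Q\}\le\sqrt2\qquad\text{for every }x\in Q,$$

*as is the case when $Q$ has a $C^1$ boundary. Let the order in (20) be proper or use each index infinitely often. If $1<\theta\le\theta_k\le2$ for all $k$, then the sequence reaches $Q$ in finitely many steps from every initial point.*

*Proof:* By Lemma 1 the sequence converges to a point $x^*$. Since $d(x^k,Q_{i(k)})\le\|x^{k+1}-x^k\|\to0$, either assumption on the order gives $x^*\in Q$. Choose $\kappa>\sqrt2$ with $\theta^*(\kappa)<\theta$, and a ball $B(z,r)\subseteq Q$ with $\|x^*-z\|<\kappa r$. Theorem 2 applies to a tail of the sequence. ∎

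## 6. Sharpness Of The Termination Theorems

We first check the threshold. As in the polyhedral theory, a planar wedge is enough.

**PROPOSITION 1:** *If $1<\theta<\theta^*(\kappa)$, there are two half-planes in $\mathbb R^2$ and an initial point satisfying (3) for which the proper sequence (20) with $\theta_k\equiv\theta$ never reaches $Q$.*

*Proof:* Put $q=\sqrt{\theta-1}$, $a_\pm=(1-q,\pm(1+q))$ and $Q_\pm=\{x:\langle a_\pm,x\rangle\le0\}$. The point $(1,1)$ violates only the constraint $Q_+$. Since $\langle a_+,(1,1)\rangle=2$ and $\|a_+\|^2=2\theta$, the next iterate is $(1,1)-a_+=q(1,-1)$. By symmetry and homogeneity, $x^k=q^k(1,(-1)^k)\notin Q$ for all $k$.

The wedge $Q$ has half-angle $\beta<\pi/4$ with $\tan\beta=(1-q)/(1+q)$, so $\sin2\beta=2/\theta-1$. The assumption on $\theta$ gives $\sin\beta>1/\kappa$. Thus (3) holds with $z=(-t,0)$ and $r=t\sin\beta$ for large $t$. ∎

The next example shows that Theorem 1(ii) has no dimension-free form.

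**PROPOSITION 2:** *Let $1<\theta\le2$ and $n\ge2$. There is a system of linear inequalities in $\mathbb R^n$, with unit gradients, for which a properly generated sequence satisfies (2) with $M=1$, satisfies (3) with $\kappa=3$, has $\theta_k\equiv\theta$, and takes at least $\lfloor \exp((n-1)/324)\rfloor$ steps. In $\ell^2$ there is a single convex 1-Lipschitz functional for which such a sequence never terminates.*

*Proof:* Let $N=\lfloor \exp((n-1)/324)\rfloor$ and fix a unit vector $e$. There are unit vectors $y_0,\dots,y_{N-1}\perp e$ with $|\langle y_j,y_k\rangle|\le1/9$ for $j\ne k$. Indeed, for independent normalized random sign vectors in $\mathbb R^{n-1}$, Hoeffding's inequality bounds the probability of failure for one pair by $2\exp(-(n-1)/162)$, and there are fewer than $N^2/2$ pairs.

The unit vectors $g_j=\frac12e+\frac{\sqrt3}2y_j$ satisfy $0\le\langle g_j,g_k\rangle\le1/3$ for $j\ne k$. Put

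$$x^k=\sum_{j=k}^{N-1}6^{-j}g_j,\qquad f_j(x)=\langle g_j,x-x^j\rangle+6^{-j}/\theta .$$

For $k<N$ we have $f_k(x^k)=6^{-k}/\theta>0$. For $j<k$ we have $f_j(x^k)\le-6^{-j}+6^{-j}/\theta<0$. For $j>k$,

$$f_j(x^k)\le6^{-k}\Bigl(\frac25+\frac1{6\theta}\Bigr)<\frac{6^{-k}}\theta .$$

Thus $f_k$ is the only functional attaining the envelope at $x^k$, and $x^{k+1}=x^k-\theta f(x^k)g_k$.

Since $\langle g_j,x^j\rangle\ge6^{-j}$, we have $f_j(-3e)\le-3/2$ for every $j$. Hence $B(-3e,3/2)\subseteq C$. Also $\|x^0+3e\|\le21/5<9/2$, so (3) holds with $\kappa=3$.

In $\ell^2$, use an infinite orthonormal sequence $(y_j)$ and the functional $f=\sup_jf_j$. The same computations apply. ∎

Finally, the bound (21) cannot be replaced by a polynomial in $\kappa$. The example uses the Fourier series behind the logarithmic norm of triangular truncation (see Kwapień and Pełczyński [13]). This is a quantitative counterpart of the fact that iterated limits of inner products of bounded sequences commute when both exist (see Krivine and Maurey [12]). That fact also motivates the averaging in Section 5.

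**PROPOSITION 3:** *For every $N\ge3$ there are three polyhedra in a Hilbert space and an initial point, satisfying (3) with $\kappa=112\log(\pi N)$, for which cyclic reflections make at least $N$ moves.*

*Proof:* Put $\Lambda=\log(\pi N)>1$ and $\rho=1-1/(4\Lambda)>3/4$. On $[1/N,\pi]$ define

$$\psi(\phi)=\frac{2\pi-\phi}3,\qquad d\omega=\frac{\cot(\phi/2)}{\pi\Lambda\sin\psi(\phi)}\,d\phi .$$

Since $\sin\psi\ge\sqrt3/2$ and $\cot(\phi/2)\le2/\phi$, the total mass of $\omega$ is at most 1. Regard the complex space $L^2(\omega)$ as a real Hilbert space. Adjoin orthonormal vectors $e,e_0,\dots,e_N$ orthogonal to it, and put

$$y_k=e+\exp(\mathrm ik\psi)+3e_k,\qquad x^k=\rho^ky_k .$$

The number $\|y_k\|^2$ does not depend on $k$ and lies in $[10,11]$. For $k<N$, define

$$u^k=x^k-x^{k+1},\qquad p^k=\tfrac12(x^k+x^{k+1}),\qquad H_k=\{y:\langle u^k,y-p^k\rangle\le0\}.$$

Then

$$2\langle u^j,p^j\rangle=\rho^{2j}(1-\rho^2)\|y_0\|^2\ge10\rho^{2j}(1-\rho^2).\tag{26}$$

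Let $Q_i$, $(i=0,1,2)$, be the intersection of the $H_j$ with $j\equiv i \pmod 3$.

**Claim.** *If $j\equiv k\pmod3$, then $p^k\in H_j$.*

We may assume that $j-k=3l\ne0$. The vectors $e_0,\dots,e_N$ then contribute nothing to $\langle u^j,p^k\rangle$. We use the identities

$$(1-\rho \exp(\mathrm i\psi))(1+\rho \exp(-\mathrm i\psi))=1-\rho^2-2\mathrm i\rho\sin\psi,\qquad \sin3l\psi=-\sin l\phi .$$

They give

$$\frac{2\langle u^j,p^k\rangle}{\rho^{j+k}}=(1-\rho^2)\Bigl(1+\int\cos3l\psi\,d\omega\Bigr)-\frac{2\rho}\Lambda S(l),\tag{27}$$

where

$$S(l)=\frac1\pi\int_{1/N}^\pi\cot\frac\phi2\,\sin l\phi\,d\phi .$$

For $l\ge1$, the same expression with the integral taken over $[0,\pi]$ equals 1. For $1\le l\le N/3$, the integrand lies between 0 and $2l$ on $[0,1/N]$. Hence $3/4\le S(l)\le1$, and $S(-l)=-S(l)$.

If $j>k$, the right side of (27) is at most

$$4(1-\rho)-\frac{3\rho}{2\Lambda}<0,$$

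so $\langle u^j,p^k\rangle<0<\langle u^j,p^j\rangle$. If $j<k$, it is at most

$$2(1-\rho^2)+\frac{2\rho}\Lambda\le6(1-\rho^2).$$

In this case $\rho^{j+k}\le\rho^{2j}$, so (26) gives $\langle u^j,p^k\rangle\le\langle u^j,p^j\rangle$. The claim follows.

For $i\equiv k\pmod 3$ we now have $p^k\in Q_i\subseteq H_k$. Therefore $p^k=P_{Q_i}(x^k)$, and $x^0,\dots,x^N$ is a sequence of cyclic reflections, each of which moves.

It remains to verify (3). We have $\langle u^j,e\rangle=\rho^j/(4\Lambda)$ and $\|u^j\|\le7\rho^j$. By (26), every $H_j$ therefore contains the ball with center $-e$ and radius $r=1/(28\Lambda)$. Finally, $\|x^0+e\|\le\sqrt{14}<4=112\Lambda r$. ∎

For fixed $m\ge3$ and large $\kappa$, the largest possible number of moves made by reflections thus lies between $\exp(c_1\kappa)$ and $\exp(c_2\kappa^6)$, where $c_1>0$ is absolute and $c_2$ depends on $m$. We have not determined the exact power of $\kappa$.
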